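\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper, margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pfam}{\mathcal{P}}
\newcommand{\Nfam}{\mathcal{N}}
\newcommand{\mX}{\overline{X}_n}
\newcommand{\mY}{\overline{Y}_n}
\newcommand{\mZ}{\overline{Z}_n}
\newcommand{\est}{\widehat{\theta}_n}
\newcommand{\eps}{\varepsilon}

\title{On the exact critical level of confidence intervals\\ for ratios of expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
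\noindent
A ratio of expectations is usually estimated by the ratio of the empirical means. Derumigny, Girard and Guyonvarch showed that, under moment bounds, nonasymptotic confidence intervals centered at this estimator exist only up to a critical level. They bounded the corresponding error probability from both sides, but one bound is exponentially small in the sample size~$n$ and the other is of order~$1/n$. We give the critical level in closed form, for every sample size and all values of the moment bounds. The proof determines the largest probability that a sum of i.i.d.\ variables with given mean and variance takes a given value, as well as the distributions attaining it. We also construct intervals at every feasible level. Where the earlier intervals exist, ours are shorter by a factor of at least~$\sqrt2$, and their length is asymptotically optimal as the level tends to~$1$.
\end{abstract}

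\section{Introduction}

Conditional means, Wald ratios and instrumental variable coefficients can all be written as $\theta=\E[X]/\E[Y]$. Inference on them is normally based on the empirical ratio $\est=\mX/\,\mY$, which is unstable when $\E[Y]$ is small compared with the sampling noise in $\mY$. This paper determines which confidence levels an interval centered at $\est$ can guarantee with $n$ observations.

\medskip

Without restrictions on the distribution, no informative guarantee is possible. This goes back to Bahadur and Savage~\cite{BS} for expectations. For ratios, Gleser and Hwang~\cite{GH} and Dufour~\cite{Dufour} show that valid confidence sets are unbounded with positive probability if the denominator may approach~$0$, as are those of Fieller~\cite{Fieller}.

\medskip

Derumigny, Girard and Guyonvarch~\cite{DGG} therefore assume $\E[Y]\geq l>0$, $\E[X^2]\leq u_X$ and $\E[Y^2]\leq u_Y$. They find that an obstruction remains: intervals $[\est\pm t]$ are uniformly valid only up to a critical level $1-\alpha_n^c$. With $\lambda:=nl^2/(u_Y-l^2)$, their Theorems~4.2 and~5.2 give
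\begin{equation}\label{eq:old}
\underline\alpha_n:=\Big(1+\frac{\lambda}{n}\Big)^{-n}\ \leq\ \alpha_n^c\ \leq\ \frac2\lambda=:\overline\alpha_n .
\end{equation}
These bounds can be far apart. For $\lambda=20$ and $n$ large, they place $\alpha_n^c$ between $2\times10^{-9}$ and $0.1$.

\medskip

Our main result closes the gap. For every $n\geq2$ and every $\lambda>0$,
\begin{equation}\label{eq:main}
\alpha_n^c=\max\bigg\{\Big(1+\frac\lambda n\Big)^{-n},\ \nu\Big(1-\frac\nu n\Big)^{n-1}\bigg\},
\quad
\nu:=\frac{2}{2+\lambda+\sqrt{\lambda^2+4\lambda(1-1/n)}},
\end{equation}
and a valid interval $[\est\pm t]$ of level $1-\alpha$ exists if and only if $\alpha>\alpha_n^c$. In the example above, $\alpha_n^c\approx0.0435$. We also sharpen the upper and lower bounds of~\cite{DGG} on the length of such intervals.

\medskip

The difficult step is to maximize $\Prob(Y_1+\dots+Y_n=0)$ under two moment constraints. This probability is a polynomial of degree~$n$ in the distribution of~$Y$, so the usual reduction of a moment problem to a few atoms does not apply. Extremal problems for sums were studied by Hoeffding and Shrikhande~\cite{HS} for two summands, and by Samuels~\cite{Samuels} and Meester~\cite{Meester} for nonnegative summands with given means; see \cite{Ling,SW} for recent work in the latter setting. For real summands with given mean and variance, Cantelli's inequality gives the bound $1/(1+\lambda)$, which uses only that the summands are uncorrelated. We are not aware of an earlier exact solution.\footnote{Proposition~1 of the preprint~\cite{LP} states a tail bound which would imply $\Prob(\mY=0)\leq\underline\alpha_n$. That bound does not hold in general: if $n=2$, $\Prob(Y=1)=0.9$ and $\Prob(Y=-1)=0.1$, then $\Prob(\mY=0)=0.18$ whereas $\underline\alpha_n=0.1296$.}

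\medskip

Our proof starts from Lagrange conditions, as in~\cite{Meester}. Together with an induction on~$n$, they show that a maximizer cannot take large negative values. An exponential change of measure, controlled by the comparison lemma of Bennett~\cite{Bennett} and Hoeffding~\cite{Hoeffding}, then leads to an anticoncentration problem without moment constraints. We solve it by proving that $\Prob(Y_1+\dots+Y_n=0)\leq(1-1/n)^{n-1}$ whenever $\Prob(Y=0)\leq2/3$. This inequality is close in spirit to the $1/e+o(1)$ bound of Fox, Kwan and Sauermann~\cite[Theorem~1.8]{FKS} for weighted Bernoulli sums, and to the bounds of Ju\v{s}kevi\v{c}ius and Kurauskas~\cite{JK}, who constrain all atoms of the summands.

\medskip

Section~\ref{sec:framework} sets out the assumptions, and Section~\ref{sec:null} solves the extremal problem. Section~\ref{sec:construct} constructs the intervals. Section~\ref{sec:impossible} gives the matching impossibility results and thereby establishes~\eqref{eq:main}. Section~\ref{sec:num} reports numerical values and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

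\section{Our framework}\label{sec:framework}

We work in the setting that~\cite{DGG} calls the Bienaym\'e--Chebyshev case.

\begin{hyp}\label{h1}
We observe $n\geq2$ i.i.d.\ copies $(X_i,Y_i)$ of a vector $(X,Y)$ in $\Rb^2$.
\end{hyp}

\begin{hyp}\label{h2}
For given positive constants $l,u_X,u_Y$ with $l^2<u_Y$, we have $\E[Y]\geq l$, $\E[X^2]\leq u_X$ and $\E[Y^2]\leq u_Y$.
\end{hyp}

Let $\Pfam$ be the class of distributions satisfying Assumption~\ref{h2}. In the excluded case $l^2=u_Y$, the denominator is constant. Since $n$ is fixed in our results, the constants may depend on~$n$, which covers sequences of models. We write
\[
\sigma^2:=u_Y-l^2,\qquad \rho:=\frac{l^2}{u_Y}\in(0,1),\qquad \lambda:=\frac{nl^2}{\sigma^2}=\frac{n\rho}{1-\rho}.
\]
Thus $\lambda$ is the smallest squared signal-to-noise ratio of $\mY$ over $\Pfam$.

\medskip

A random interval $I_n$ has \emph{coverage} $1-\alpha$ if $\inf_{P\in\Pfam}\Prob_P(\theta\in I_n)\geq1-\alpha$, where $\theta=\E[X]/\E[Y]$. Following~\cite{DGG}, the interval $[\est\pm t]$ is undefined when $\mY=0$, and an undefined interval does not cover. Theorem~\ref{thm:critical} will show that this convention does not affect the critical level. The optimal half-length and the critical error probability are
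\begin{align*}
t_n^*(\alpha)&:=\inf\big\{t>0:[\est\pm t]\text{ has coverage }1-\alpha\big\},\\
\alpha_n^c&:=\inf\big\{\alpha\in(0,1):t^*_n(\alpha)<+\infty\big\}.
\end{align*}

\section{How likely is a null denominator?}\label{sec:null}

The number $\nu$ in~\eqref{eq:main} is the unique root in $(0,1)$ of
\begin{equation}\label{eq:nu}
(1-\nu)^2=\lambda\,\nu\,(1-\nu/n).
\end{equation}
Regarding it as a function of $n$ and $\rho$, we define
\[
G_n(\rho):=\nu(1-\nu/n)^{n-1},\qquad \Gamma_n(\rho):=\max\big\{(1-\rho)^n,\,G_n(\rho)\big\}.
\]
Note that $(1-\rho)^n=\underline\alpha_n$. Each term of the maximum comes from a two-point distribution with mean $l$ and second moment $u_Y$:
\[
P^0:=(1-\rho)\,\delta_0+\rho\,\delta_{u_Y/l},\qquad
P^1:=\Big(1-\frac\nu n\Big)\delta_b+\frac\nu n\,\delta_{-(n-1)b},\qquad b:=\frac{l}{1-\nu}.
\]
Under $P^0$, we have $\mY=0$ when all observations vanish, which has probability $(1-\rho)^n$. This is the mechanism used in~\cite{DGG}. Under $P^1$, we have $\mY=0$ when one negative observation cancels the $n-1$ others, which has probability $G_n(\rho)$. The next theorem, proved in Section~\ref{pf:null}, shows that one of these two distributions is always the worst case.

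\begin{thm}\label{thm:null}
Let Assumptions~\ref{h1} and~\ref{h2} hold. Then
\[
\max_{P\in\Pfam}\Prob_P\big(\mY=0\big)=\Gamma_n(\rho),
\]
and under every maximizer the distribution of $Y$ is $P^0$ or $P^1$.
\end{thm}

By translation and reflection, the theorem gives the best bound on $\Prob(Y_1+\dots+Y_n=s)$ in terms of $\E[Y]$ and $\Var[Y]$, for every $s\neq n\E[Y]$. The following properties of the bound are proved in Section~\ref{pf:prop}.

\begin{prop}\label{prop:gamma}
For every $n\geq2$:
\begin{enumerate}
\item[(i)] $\Gamma_n$ is continuous and strictly decreasing on $(0,1)$;
\item[(ii)] $1/(\lambda+3)<G_n(\rho)\leq\Gamma_n(\rho)\leq1/(\lambda+1)$;
\item[(iii)] if $G_n(\rho)\leq0.19$, then $\Gamma_n(\rho)=G_n(\rho)$.
\end{enumerate}
\end{prop}

By (iii), the worst case at the usual confidence levels is a denominator that can change sign, as in instrumental variable estimation.

\section{Construction of nonasymptotic confidence intervals}\label{sec:construct}

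\subsection{An easy case: levels permitted by Cantelli's inequality}

The intervals of~\cite{DGG} control the numerator and the denominator separately. We work instead with $X-\theta Y$, as in Fieller's method, and avoid the union bound.

\begin{thm}\label{thm:easy}
Let Assumptions~\ref{h1} and~\ref{h2} hold, and let $1/(\lambda+1)<\alpha<1$. Then $[\est\pm t]$ has coverage $1-\alpha$ for
\[
t:=\frac{\sqrt{u_Xu_Y}}{l\sigma}\cdot\frac{1}{\sqrt{\lambda\alpha}-\sqrt{1-\alpha}}.
\]
If $\alpha>\overline\alpha_n$, this is at most $1/\sqrt2$ times the half-length in \cite[Theorem~4.2]{DGG}.
\end{thm}

The proof is in Section~\ref{pf:easy}. We show in Section~\ref{sub:length} that this length is nearly optimal.

\subsection{General case: all feasible levels}

To reach the remaining levels, we must control the event that $\mY$ is close to~$0$. A rounding argument reduces this to Theorem~\ref{thm:null}.

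\begin{thm}\label{thm:general}
Let Assumptions~\ref{h1} and~\ref{h2} hold, and let $\Gamma_n(\rho)<\alpha<1$. Choose $\rho'\in(0,\rho)$ such that $\eta:=\alpha-\Gamma_n(\rho')>0$, and put $N:=\lceil4n/\eta\rceil$. Then $[\est\pm t]$ has coverage $1-\alpha$ for
\[
t:=\frac{(4n)^{N+1}}{\sqrt{1-\rho'}-\sqrt{1-\rho}}\,\sqrt{\frac{2n\,u_X}{\eta\,u_Y}}.
\]
\end{thm}

A suitable $\rho'$ exists by continuity of $\Gamma_n$. The proof is in Section~\ref{pf:general}. This half-length establishes feasibility but is too large for practical use. It is needed only for $\Gamma_n(\rho)<\alpha\leq1/(\lambda+1)$, a range of width less than $2/\lambda^2$.

\section{Impossibility results and practical guidelines}\label{sec:impossible}

\subsection{The exact critical level}

We can now state our main theorem, which is proved in Section~\ref{pf:critical}.

\begin{thm}\label{thm:critical}
Let Assumptions~\ref{h1} and~\ref{h2} hold. For $\alpha\in(0,1)$, there is a finite $t$ such that $[\est\pm t]$ has coverage $1-\alpha$ if and only if $\alpha>\Gamma_n(\rho)$. In particular,
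\[
\alpha_n^c=\Gamma_n(\rho).
\]
Moreover, let $I_n$ be any random interval.
\begin{enumerate}
\item[(i)] If $I_n$ is undefined when $\mY=0$, then $\inf_{P\in\Pfam}\Prob_P(\theta\in I_n)\leq1-\Gamma_n(\rho)$.
\item[(ii)] Suppose that, whenever $\mY\neq0$, $I_n$ contains $\est$ and has length at most a finite constant~$D$. Then $\inf_{P\in\Pfam}\Prob_P(\theta\in I_n)<1-\Gamma_n(\rho)$, however $I_n$ is defined when $\mY=0$.
\end{enumerate}
\end{thm}

Part (i) applies to the intervals given by the delta method. As in~\cite{DGG}, the limitation concerns procedures based on $\est$. It does not extend to all intervals, since the deterministic interval $[\pm\sqrt{u_X}/l]$ always contains~$\theta$.

\begin{rem}\label{rem:limit}
Along a sequence of models with $n\to\infty$ and $\lambda\to\lambda_\infty\in(0,+\infty)$, formula~\eqref{eq:main} gives $\alpha_n^c\to\max\{e^{-\lambda_\infty},\nu_\infty e^{-\nu_\infty}\}$, where $\nu_\infty\in(0,1)$ solves $(1-\nu_\infty)^2=\lambda_\infty\nu_\infty$.
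\end{rem}

\subsection{A lower bound on the length}\label{sub:length}

Like those of Catoni~\cite{Catoni} and~\cite{DGG}, our lower bound uses a sample with a single outlier. Here the outlier moves the numerator and the denominator together. The proof is in Section~\ref{pf:length}.

\begin{thm}\label{thm:length}
Let Assumptions~\ref{h1} and~\ref{h2} hold, and let $1/(\lambda+3)<\alpha<1/3$. Then
\[
t_n^*(\alpha)\geq\frac{\sqrt{u_Xu_Y}}{l\sigma}\cdot\frac{\sqrt{1-3\alpha}}{\sqrt{\lambda\alpha}-\sqrt{1-3\alpha}}.
\]
\end{thm}

This is at least $\sqrt{3-9\alpha}/\rho$ times the lower bound of \cite[Theorem~5.4]{DGG}, so the gain is largest for weak denominators. For fixed $\alpha$, the ratio of the half-length in Theorem~\ref{thm:easy} to this lower bound decreases with~$\lambda$. On the whole range $\lambda\alpha>2$ covered by~\cite{DGG}, it is below $1.22$ when $\alpha=0.05$, and it tends to~$1$ uniformly as $\alpha\to0$.

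\subsection{Minimal sample sizes}

The rule of thumb in~\cite{DGG} compares $n$ with $\overline n_\alpha:=2\sigma^2/(\alpha l^2)$. By Proposition~\ref{prop:gamma}(ii) and Theorem~\ref{thm:critical}, the level $1-\alpha$ is
\[
\text{infeasible if }\ n\leq\Big(\frac1\alpha-3\Big)\frac{\sigma^2}{l^2},
\qquad\text{feasible if }\ n>\Big(\frac1\alpha-1\Big)\frac{\sigma^2}{l^2}.
\]
Formula~\eqref{eq:main} decides the cases in between. For small $\alpha$, the required sample size is thus about half of $\overline n_\alpha$. For the delta method, feasibility is only a necessary condition for uniform validity. If $l$ and $u_Y$ are replaced by estimates, the criterion becomes a diagnostic without a finite-sample guarantee.

\section{Numerical applications}\label{sec:num}

Table~\ref{tab} compares $\alpha_n^c$ with the bounds~\eqref{eq:old} for large $n$. At the $95\%$ level, those bounds locate the smallest feasible $\lambda$ between about $3$ and~$40$. The exact threshold is approximately $17.03$.

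\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
$\lambda$ & 1 & 2 & 5 & 10 & 20 & 40\\
\midrule
$\underline\alpha_n$ & 0.368 & 0.135 & 0.0067 & $4.5\times10^{-5}$ & $2.1\times10^{-9}$ & $4.2\times10^{-18}$\\
$\alpha_n^c$ & 0.368 & 0.205 & 0.126 & 0.0772 & 0.0435 & 0.0233\\
$\overline\alpha_n$ & 2 & 1 & 0.4 & 0.2 & 0.1 & 0.05\\
\bottomrule
\end{tabular}
\caption{Limits as $n\to\infty$ with $\lambda$ fixed, computed from Remark~\ref{rem:limit}.}\label{tab}
\end{table}

One simulation design in~\cite{DGG} has $l=0.1$, $\sigma^2=2$ and $\alpha=0.1$. There,~\eqref{eq:old} places the minimal sample size between about 460 and 4,000, while~\eqref{eq:main} gives about 1,410.

\section{Conclusion}\label{sec:concl}

Under second-moment bounds, the critical level of intervals centered at the empirical ratio is determined, at every sample size, by two distributions with two atoms each. The optimal length is determined up to a factor that tends to~$1$ as $\alpha\to0$, provided $\lambda\alpha$ stays above a constant larger than~$1$. We have not determined the optimal length immediately next to the critical level, nor the critical level in the bounded-support setting also considered in~\cite{DGG}.

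\appendix

\section{Proofs of the results in Sections~\ref{sec:null}, \ref{sec:construct} and~\ref{sec:impossible}}\label{app}

We write $S_k:=Y_1+\dots+Y_k$, $r:=1-\rho$ and $p:=\nu/n$. For $k\geq2$, let $\beta_k:=(1-1/k)^{k-1}$; this sequence decreases to $1/e$. Equation~\eqref{eq:nu} gives
\begin{equation}\label{eq:id1}
\rho=\frac{(1-\nu)^2}{1+(n-2)\nu},\qquad r=\frac{\nu(n-\nu)}{1+(n-2)\nu}.
\end{equation}
Hence $\rho\mapsto\nu$ is a continuous decreasing bijection of $(0,1)$, and
\begin{equation}\label{eq:id2}
\frac{G_n(\rho)}{r}=\frac{1+(n-2)\nu}{n}\,(1-p)^{n-2},\qquad
\frac{G_n(\rho)}{r^n}=\frac{(1+(n-2)\nu)^n}{n^n\,\nu^{n-1}(1-p)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:null}}\label{pf:null}

We use two lemmas, proved in Sections~\ref{pf:anti} and~\ref{pf:calc}.

\begin{lemma}\label{lem:anti}
If $n\geq2$ and $Y$ is any real random variable with $\Prob(Y=0)\leq2/3$, then $\Prob(S_n=0)\leq\beta_n$.
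\end{lemma}

\begin{lemma}\label{lem:calc}
Let $(\kappa_n,\tau_n):=(1/2,1/3)$ for $n\in\{3,4\}$ and $(\kappa_n,\tau_n):=(0.54,0.37)$ for $n\geq5$. For every $\rho\in(0,1)$:
\begin{enumerate}
\item[(a)] $r/n\leq G_n(\rho)\leq\beta_n r$ if $n\geq2$;
\item[(b)] $(1+(n-2)\rho)\,\Gamma_n(\rho)/r>\kappa_n$ if $n\geq3$;
\item[(c)] $\beta_{n-1}\leq\tau_n\,n/(n-1)$ if $n\geq3$.
\end{enumerate}
\end{lemma}

Replacing $Y$ by $lY/u_Y$, we may assume that $l=u_Y=\rho$. The distribution of $Y$ then belongs to
\[
\Nfam_\rho:=\Big\{P:\int(1-y)^2\,dP(y)\leq1-\rho\Big\}.
\]
Let $A_n(\rho):=\sup_{P\in\Nfam_\rho}\Prob_P(S_n=0)$. Multiplying $Y$ by $\E[Y]/\E[Y^2]$ shows that
\begin{equation}\label{eq:scale}
\E[Y]^2\geq\rho\,\E[Y^2]>0\quad\Longrightarrow\quad\Prob(S_n=0)\leq A_n(\rho).
\end{equation}
Since $\Prob(Y=0)\leq\E[(1-Y)^2]$, we have $A_1(\rho)\leq1-\rho$. We prove the following claim, which implies the theorem, by induction on $n\geq2$:
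\begin{equation}\label{eq:claim}
\text{for all $\rho$,\quad $A_n(\rho)=\Gamma_n(\rho)$ and every maximizer in $\Nfam_\rho$ is $P^0$ or $P^1$.}
\end{equation}

The set $\Nfam_\rho$ is tight and weakly closed. The map $P\mapsto\Prob_P(S_n=0)$ is upper semicontinuous, because $\{S_n=0\}$ is closed in $\Rb^n$. A maximizer therefore exists. Fix one, denote it by $P$, and let $Y\sim P$ and $A:=A_n(\rho)$. As $P^0,P^1\in\Nfam_\rho$, we have $A\geq\Gamma_n(\rho)>0$. It suffices to show that $P\in\{P^0,P^1\}$.

\medskip

\textbf{First step: optimality conditions.}
Let $g(y):=\Prob(S_{n-1}=-y)$. By independence and exchangeability,
\begin{equation}\label{eq:gmom}
\E[g(Y)]=A,\qquad \E[Yg(Y)]=n^{-1}\E\big[S_n\mathbf 1\{S_n=0\}\big]=0.
\end{equation}
For $P'\in\Nfam_\rho$, the derivative of the objective along $(1-s)P+sP'$ at $s=0$ is $n(\int g\,dP'-A)$, which must be nonpositive. Thus the bounded, concave, nondecreasing function
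\[
v(x):=\sup\Big\{\int g\,dP':\int(1-y)^2\,dP'\leq x\Big\},\qquad x\geq0,
\]
satisfies $v(r)=A$. Let $c\geq0$ be a supergradient of $v$ at $r$. Taking Dirac masses gives
\begin{equation}\label{eq:foc}
g(y)\leq A+c\big((1-y)^2-r\big)\qquad\text{for all }y\in\Rb.
\end{equation}
Integrating against $P$ shows that equality holds $P$-almost surely and that $c\,(\E[(1-Y)^2]-r)=0$.

If $c=0$, then~\eqref{eq:gmom} gives $\E[Y]=0$, which contradicts $\E[(1-Y)^2]<1$. Hence $c>0$ and $\E[(1-Y)^2]=r$. This equality holds for every maximizer, and rescaling $Y$ does not change the objective. It follows that $s\mapsto\E[(1-sY)^2]$ is minimal at $s=1$, that is,
\begin{equation}\label{eq:mom}
\E[Y]=\E[Y^2]=\rho.
\end{equation}
The function $g$ is upper semicontinuous, so equality in~\eqref{eq:foc} holds on a closed set, and hence on the whole support of~$P$. As $g\leq1$, this support is compact.

If $Y\geq0$ almost surely, then $r^n\leq A=\Prob(Y=0)^n$. Together with $\E[(1-Y)^2]=r$, this forces $P=P^0$. From now on we assume that the smallest point of the support is $-M<0$ and that $P\neq P^1$, and we derive a contradiction.

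\medskip

\textbf{Second step: a large atom of $S_{n-1}$.}
Let $a:=A/r$ and $L:=1+M$. We claim that
\begin{equation}\label{eq:atom}
\Prob(S_{n-1}=M)=g(-M)\geq aL.
\end{equation}
Put $W:=1-Y\leq L$ and $f(w):=A+c(w^2-r)-aw$, so that $f(1-y)=g(y)-a(1-y)$ on the support of~$P$. By~\eqref{eq:mom}, $\E[W]=\E[W^2]=r$. Then~\eqref{eq:gmom} gives $\E[f(W)]=\E[Wf(W)]=0$.

If $f(L)<0$, the convex quadratic $f$ has roots $w_0<L<w_1$. The variable $(W-w_0)f(W)=c(W-w_0)^2(W-w_1)$ is nonpositive with mean zero, so $W=w_0$ almost surely. This is impossible since $\Var[W]=\rho r>0$. Thus $f(L)\geq0$, which is~\eqref{eq:atom}.

\medskip

\textbf{Third step: a bound on the support.}
The atoms of $P^1$ are $b=\rho/(1-\nu)$ and $-M_1:=-(n-1)b$. By~\eqref{eq:id1},
\[
1+M_1=r/\nu,\qquad b-\rho=\sqrt{\rho r\,p/(1-p)}.
\]
We claim that $M\leq M_1$. Otherwise,~\eqref{eq:atom} and $A\geq G_n(\rho)$ give
\begin{equation}\label{eq:toolarge}
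\Prob(S_{n-1}=M)>G_n(\rho)/\nu=(1-p)^{n-1}.
\end{equation}
The variable $Y':=M/(n-1)-Y$ then has variance $\rho r$ and mean larger than $b-\rho$, so $\E[Y']^2>p\,\E[Y'^2]$. By~\eqref{eq:scale}, $\Prob(S_{n-1}=M)\leq A_{n-1}(p)$.

If $n=2$, then $A_{n-1}(p)\leq1-p$. If $n\geq3$, Lemma~\ref{lem:calc}(a) and $p<1/(n-1)$ give
\[
G_{n-1}(p)\leq\beta_{n-1}(1-p)\leq(1-p)^{n-1},
\]
so $A_{n-1}(p)=(1-p)^{n-1}$ by the induction hypothesis. Both cases contradict~\eqref{eq:toolarge}.

\medskip

\textbf{Fourth step: a large atom of $Y$ at $0$.}
Define $\gamma>0$ by $e^{\gamma nb}=(1-p)/((n-1)p)$, and let
\[
\phi:=\int e^{-\gamma y}\,dP(y),\qquad\phi_1:=\int e^{-\gamma y}\,dP^1(y).
\]
We compare these as in \cite{Bennett,Hoeffding}. Let $R$ be the polynomial of degree at most~$2$ that agrees with $e^{-\gamma y}$ at $-M_1$ and $b$, and has the same derivative at~$b$. The Hermite remainder formula gives, for some $\zeta=\zeta(y)$,
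\[
e^{-\gamma y}-R(y)=-\tfrac16\gamma^3e^{-\gamma\zeta}(y+M_1)(y-b)^2.
\]
This is negative on $(-M_1,+\infty)\setminus\{b\}$. The distributions $P\neq P^1$ have the same first two moments, so $P$ is not carried by $\{-M_1,b\}$. By the third step, $\phi<\int R\,dP=\int R\,dP^1=\phi_1$.

Let $dQ:=\phi^{-1}e^{-\gamma y}\,dP$. On $\{S_n=0\}$, the density of $Q^{\otimes n}$ with respect to $P^{\otimes n}$ equals $\phi^{-n}$. The same change of measure applied to $P^1$ gives mass $1/n$ to $-M_1$, by the choice of $\gamma$, and so $G_n(\rho)/\phi_1^n=\beta_n$. Consequently,
\[
\Prob_Q(S_n=0)=A/\phi^n>G_n(\rho)/\phi_1^n=\beta_n.
\]
Lemma~\ref{lem:anti} now yields $q_0:=Q(\{0\})>2/3$. As $q_0$ is the largest point mass of $Q$, we have $\Prob_Q(S_n=0)\leq q_0$. Let $p_0:=P(\{0\})=\phi q_0>0$. By Lemma~\ref{lem:calc}(a),
\[
p_0/n\leq r/n\leq A\leq\phi^nq_0=\phi^{n-1}p_0.
\]
Thus $\phi\geq n^{-1/(n-1)}\geq1/2$, and
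\begin{equation}\label{eq:p0}
p_0>1/3.
\end{equation}

\medskip

\textbf{Fifth step: contradiction for $n=2$.}
Write $p_y:=P(\{y\})$. For $y>0$, the Cauchy--Schwarz inequality and $p_y+p_{-y}\leq1-p_0$ give
\[
4p_yp_{-y}\leq(1-p_0)\big(p_y(1-y)^2+p_{-y}(1+y)^2\big).
\]
Summing over $y>0$, we obtain
\[
A=p_0^2+2\sum_{y>0}p_yp_{-y}\leq p_0^2+\tfrac12(1-p_0)(r-p_0).
\]
The right-hand side is strictly convex in $p_0$. We have $p_0>0$ by~\eqref{eq:p0}, and $p_0<r$ because $\Prob(Y<0)>0$. Hence $A<\max\{r/2,r^2\}=\Gamma_2(\rho)$, a contradiction.

\medskip

\textbf{Sixth step: contradiction for $n\geq3$.}
Let $m:=n-1\geq2$. By~\eqref{eq:p0}, $\Prob(Y=M/m)<2/3$. Lemma~\ref{lem:anti}, applied to $m$ copies of $Y-M/m$, together with~\eqref{eq:atom} and Lemma~\ref{lem:calc}(c), gives
\[
aL\leq\Prob(S_m=M)\leq\beta_m\leq\tau_n(1+1/m).
\]
Let $C:=1+(m-1)\rho$ and $s:=\tau_n/\kappa_n<1$. Lemma~\ref{lem:calc}(b) gives $aC>\kappa_n$, so
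\[
1<L<L^+:=s(1+1/m)C.
\]
Since $0$ is in the support of $P$, equality in~\eqref{eq:foc} gives $\Prob(S_m=0)=A+c\rho\geq ar$. By~\eqref{eq:mom}, $\E[S_m]=m\rho$ and $\E[S_m^2]=m\rho C$. Keeping only the atoms of $S_m$ at $0$ and $M$,
\[
\frac rC=\E\Big[\Big(1-\frac{S_m}C\Big)^2\Big]\geq ar+aL\Big(1-\frac MC\Big)^2.
\]
Multiplying by $C/r$ and using $aC>\kappa_n$, we get
\begin{equation}\label{eq:final}
1>\kappa_n\big(1+H(L)\big),\qquad H(x):=\frac{x(C+1-x)^2}{rC^2}.
\end{equation}
Next, observe that
\[
C+1-L^+=(1-s)(1+1/m)C+(1-1/m)r>0.
\]
Applying $(x+y)^2\geq4xy$ to this sum gives $H(L^+)\geq4s(1-s)\omega_m$, where $\omega_m:=(1+1/m)^2(1-1/m)\geq1$. Also $H(1)=1/r>1$. As $H$ is log-concave on $(0,C+1)$,
\[
H(L)\geq\min\{1,\,4s(1-s)\omega_m\}.
\]
For $n\in\{3,4\}$, we have $s=2/3$ and $\omega_m\geq9/8$, so $H(L)\geq1$, and~\eqref{eq:final} gives $1>1$. For $n\geq5$, we have $s=37/54$, so $H(L)>0.86$, and~\eqref{eq:final} gives $1>0.54\times1.86>1$. These contradictions prove~\eqref{eq:claim}. \hfill$\Box$

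\subsubsection{Proof of Lemma~\ref{lem:anti}}\label{pf:anti}

Conditioning on the other summands shows that, almost surely on $\{S_n=0\}$, each $Y_i$ is an atom of the distribution of~$Y$. Keep the mass at $0$ and at finitely many other atoms, and move the remaining mass to~$1$. This lowers $\Prob(S_n=0)$ by at most an arbitrarily small amount. It therefore suffices to treat distributions $\pi$ on a fixed finite set containing~$0$. Choose $\pi$ to maximize $B:=\Prob_\pi(S_n=0)$ subject to $\pi_0\leq2/3$, and suppose that $B>\beta_n$.

\medskip

\textbf{First case: $\pi_0<2/3$.}
A small amount of mass can be moved in either direction between any two support points. Hence $\partial B/\partial\pi_y=n\Prob(S_{n-1}=-y)$ is constant on the support, and averaging over $y$ shows that $\Prob(S_{n-1}=-y)=B$ there. These events are disjoint and $B>1/e>1/3$, so the support has at most two points.

It contains some $y\neq0$. Since $\Prob(S_{n-1}=-y)>0$, it also contains a point of the opposite sign. The event $S_n=0$ then fixes the number $k\in\{1,\dots,n-1\}$ of positive summands, so
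\[
B\leq b_k:=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
\]
We have $b_k=b_{n-k}$. If $j:=n-k-1\geq k$, then $b_{k+1}/b_k=(1+1/k)^k/(1+1/j)^j\leq1$. Thus $B\leq b_1=\beta_n$, a contradiction.

\medskip

\textbf{Second case: $\pi_0=2/3$.}
Let $J,J'$ be independent with the distribution of $Y$ given $Y\neq0$. Then $\Prob(J+J'=0)\leq2\Prob(J>0)\Prob(J<0)\leq1/2$. Conditioning on the number of nonzero summands gives
\[
B\leq\tfrac49+\tfrac1{18}=\beta_2\quad\text{if }n=2,\qquad
B\leq\tfrac8{27}+\tfrac3{27}+\tfrac1{27}=\beta_3\quad\text{if }n=3.
\]
For $n\geq4$, we use Fourier inversion and Jensen's inequality, in the manner of Esseen~\cite{Esseen}:
\[
B=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\Big(\E\Big[\frac{2+e^{itJ}}3\Big]\Big)^n dt
\leq\frac1{2\pi}\int_0^{2\pi}\Big|\frac{2+e^{it}}3\Big|^n dt=:K_n.
\]
The sequence $K_n$ is nonincreasing, and Parseval's identity gives $K_4=33/81$ and $K_6=245/729$. Since $K_4<256/625=\beta_5<\beta_4$ and $K_6<1/e$, we get $B\leq\beta_n$ for all $n\geq4$. This is again a contradiction. \hfill$\Box$

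\subsubsection{Proof of Lemma~\ref{lem:calc}}\label{pf:calc}

(a) By~\eqref{eq:id2}, the logarithmic derivative of $G_n(\rho)/r$ with respect to $\nu$ is
\[
(n-2)\Big(\frac1{1+(n-2)\nu}-\frac1{n-\nu}\Big)\geq0.
\]
The limits of $G_n(\rho)/r$ at $\nu=0$ and $\nu=1$ are $1/n$ and $\beta_n$.

\medskip

(b) Let $C:=1+(n-2)\rho$. By~\eqref{eq:id1} and~\eqref{eq:id2},
\[
\frac{C\,G_n(\rho)}r=\Big(1-\frac\nu n\Big)^{n-2}\,\frac{n-1-(n-2)\nu(1-\nu)}n.
\]
For $\nu\leq1/3$, this is at least its value at $\nu=1/3$, namely
\[
k_n:=\Big(1-\frac1{3n}\Big)^{n-2}\,\frac{7n-5}{9n}.
\]
At $\nu=1/3$, we have $G_n(\rho)/r^n=(1+1/n)^n/(3-1/n)\leq1$, because $(1+1/n)^n\leq\sum_{j=0}^n1/j!\leq3-1/n$. So $Cr^{n-1}\geq k_n$ at $\nu=1/3$. As $Cr^{n-1}$ decreases with $\rho$, the same holds for all $\nu\geq1/3$. In both cases, $C\,\Gamma_n(\rho)/r\geq k_n$.

Direct computation gives $k_3>0.526$, $k_4>0.536$, $k_5>0.542$ and $k_6>0.545$. For $n\geq7$, we use
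\[
\Big(1-\frac1{3n}\Big)^{n-2}\geq\exp\Big(-\frac{n-2}{3n-1}\Big)\geq e^{-1/3}\Big(1+\frac5{9n-3}\Big),
\]
which yields
\[
k_n\geq e^{-1/3}\Big(\frac79-\frac{10(n+1)}{27n(3n-1)}\Big)\geq e^{-1/3}\Big(\frac79-\frac4{189}\Big)>0.542.
\]

(c) Equality holds for $n\in\{3,4\}$. For $n\geq5$, with $j:=n-2$,
\[
\frac{n}{(n-1)\beta_{n-1}}=\Big(1+\frac1j\Big)^j\Big(1+\frac1{j+1}\Big)\geq\Big(1+\frac1j\Big)^{j+1/2}>e>\frac1{0.37}.
\]
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{pf:prop}

Part (i) holds because $\nu(1-\nu/n)^{n-1}$ is strictly increasing on $(0,1)$, while $\nu$ and $r$ are continuous and strictly decreasing in~$\rho$.

For (ii), the upper bound is Cantelli's inequality for $\mY$ under $P^0$ and $P^1$. For the lower bound, $p<1/n$ gives $(1-p)^{-(n-1)}\leq\exp((n-1)p/(1-p))\leq e^\nu$. Hence, by~\eqref{eq:nu},
\[
\frac1{G_n(\rho)}\leq\frac{e^\nu}\nu<\frac{1+\nu+\nu^2}\nu=\frac{(1-\nu)^2}\nu+3\leq\lambda+3.
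\]

For (iii), $\nu\geq1/4$ would give $G_n(\rho)\geq\nu e^{-\nu}\geq e^{-1/4}/4>0.19$. So $\nu<1/4$. With $x:=1/\nu-2>2$, equation~\eqref{eq:id2} gives
\[
\frac{G_n(\rho)}{r^n}=\frac{(1+x/n)^n}{x+2-1/n}\geq\frac{(1+x/2)^2}{x+2}=\frac{x+2}4>1.
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:easy}}\label{pf:easy}

The variable $Z:=X-\theta Y$ is centered, and $\est-\theta=\mZ/\,\mY$ when $\mY\neq0$. The Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:Z}
\sqrt{\E[Z^2]}\leq\frac{\sqrt{\Var[X]}\,\E[Y]+|\E[X]|\sqrt{\Var[Y]}}{\E[Y]}\leq\frac{\sqrt{u_Xu_Y}}l.
\end{equation}
Let $F$ be the event that the interval is undefined or misses $\theta$. On $F$ we have $|\mZ|/t\geq\mY$, and so, for any $c\geq0$,
\[
\big(c+\E[Y]-\mY\big)+|\mZ|/t\geq c+l.
\]
Put $s:=\sigma/\sqrt n$, so that $\Var[\mY]\leq s^2$. By~\eqref{eq:Z} and the definition of $t$, the $L^2$ norm of $\mZ/t$ is at most $l\sqrt\alpha-s\sqrt{1-\alpha}$. The Markov and Minkowski inequalities then give
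\[
(c+l)\sqrt{\Prob(F)}\leq\sqrt{c^2+s^2}+l\sqrt\alpha-s\sqrt{1-\alpha}.
\]
For $c=s\sqrt{\alpha/(1-\alpha)}$, the right-hand side equals $(c+l)\sqrt\alpha$. Thus $\Prob(F)\leq\alpha$.

For the comparison, let $x:=\sqrt{2/(n\alpha)}$ and $y:=\sqrt{2/(\lambda\alpha)}<1$. The half-length in~\cite{DGG} is $(\sqrt{u_X}/l)\{x+(1+x)y/(1-y)^2\}$, whereas
\[
\frac{l\,t}{\sqrt{u_X}}\leq\frac{\sqrt{x^2+y^2}}{\sqrt2-y}\leq\frac{x+y}{\sqrt2\,(1-y)}=\frac1{\sqrt2}\Big(x+\frac{(1+x)y}{1-y}\Big).
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

Let $U_i:=lY_i/u_Y$, whose distribution belongs to $\Nfam_\rho$. Put $\delta:=\sqrt{1-\rho'}-\sqrt{1-\rho}$, $\eps:=\delta(4n)^{-N-1}$ and $F:=\{|\sum_iU_i|\leq\eps\}$. Partition $\Rb$ into half-open cells of length $2\eps$. Call a cell \emph{heavy} if it contains $U_1$ with probability greater than $1/N$, and \emph{light} otherwise.

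Given the other observations, $F$ confines $U_i$ to at most two cells. The probability that $F$ occurs and some $U_i$ lies in a light cell is therefore at most $2n/N\leq\eta/2$.

There are at most $N$ heavy cells. By Dirichlet's simultaneous approximation theorem, there is an integer $1\leq k\leq(4n)^N$ such that $ky/\delta$ is within $1/(4n)$ of an integer for every midpoint $y$ of a heavy cell. Let $h:=\delta/k$, so that $\eps\leq h/(4n)$, and let $U_i'$ be $U_i$ rounded to the nearest multiple of~$h$. Since $|U_i'-U_i|\leq\delta$, Minkowski's inequality shows that the distribution of $U_i'$ belongs to $\Nfam_{\rho'}$.

If $F$ occurs and all the $U_i$ lie in heavy cells, then
\[
\Big|\sum_iU_i'\Big|\leq\eps+n\Big(\eps+\frac h{4n}\Big)<h,
\]
and so $\sum_iU_i'=0$. By~\eqref{eq:claim}, it follows that $\Prob(F)\leq\Gamma_n(\rho')+\eta/2=\alpha-\eta/2$.

Outside $F$, we have $|\mY|>u_Y\eps/(nl)$. By~\eqref{eq:Z} and Chebyshev's inequality, $|\mZ|\leq l^{-1}\sqrt{2u_Xu_Y/(n\eta)}$ with probability at least $1-\eta/2$. Both inequalities hold with probability at least $1-\alpha$, and they imply $|\est-\theta|\leq t$. \hfill$\Box$

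\subsection{Proof of Theorem~\ref{thm:critical}}\label{pf:critical}

Part (i) follows from Theorem~\ref{thm:null}. For (ii), take $\eps\in(0,l)$ so small that $\sqrt{u_X}\,(1/\eps-1/l)>D$, and let
\[
\rho_\eps:=\frac{(l-\eps)^2}{(l-\eps)^2+\sigma^2}<\rho.
\]
Section~\ref{sec:null} provides a variable $V$ with mean $l-\eps$ and variance $\sigma^2$ such that $\Prob(\overline V_n=0)=\Gamma_n(\rho_\eps)$. The distribution of $(X,Y):=(\sqrt{u_X},V+\eps)$ belongs to $\Pfam$. On $\{\overline V_n=0\}$, we have $\mY=\eps$ and $\est-\theta>D$, so $\theta\notin I_n$. This event has probability $\Gamma_n(\rho_\eps)>\Gamma_n(\rho)$, which proves (ii).

By (ii), no finite $t$ gives coverage $1-\alpha$ when $\alpha\leq\Gamma_n(\rho)$. Theorem~\ref{thm:general} provides one when $\alpha>\Gamma_n(\rho)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:length}}\label{pf:length}

Let $\lambda':=1/\alpha-3\in(0,\lambda)$. Let $\nu'$ solve~\eqref{eq:nu} with $\lambda'$ in place of $\lambda$, and put $q:=\nu'/n$. For a Bernoulli variable $B$ with parameter $q$, define
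\[
\xi:=\frac{B-q}{\sqrt{q(1-q)}},\qquad X:=\sqrt{\frac{u_X}{u_Y}}\,(\sigma+l\xi),\qquad Y:=l-\sigma\xi.
\]
The distribution of $(X,Y)$ belongs to $\Pfam$. By Proposition~\ref{prop:gamma}(ii), exactly one $B_i$ equals~$1$ with probability greater than $1/(\lambda'+3)=\alpha$. On this event, $\overline\xi_n=w:=\sqrt{\lambda'/n}<l/\sigma$, and
\[
\est-\theta=\sqrt{\frac{u_X}{u_Y}}\Big(\frac{\sigma+lw}{l-\sigma w}-\frac\sigma l\Big)
=\frac{\sqrt{u_Xu_Y}}{l\sigma}\cdot\frac{\sqrt{\lambda'}}{\sqrt\lambda-\sqrt{\lambda'}}.
\]
No smaller half-length can have coverage $1-\alpha$. Since $\lambda'\alpha=1-3\alpha$, this is the stated bound. \hfill$\Box$

\end{document}
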